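\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\good}{\mathit{good}}
\newcommand{\bad}{\mathit{bad}}

\begin{document}
\title{The Number of Rounds of Symbolic Policy Iteration in Continuous-Time Markov Chains with Parametric Alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symbolic policy iteration synthesizes near-optimal alarm parameters for strongly connected continuous-time Markov chains with localized alarms. We determine how many rounds it needs in terms of the number $k$ of alarms and the \emph{spread} $L$, the logarithm of the largest factor by which the parameters can change how often an alarm is set. For $k\ge2$ and $L$ at least a sufficiently large multiple of $k\log k$, we construct models with mean-payoffs in $[0,1]$ on which the algorithm, started at the least parameter values, is still more than $1/3$ from the optimum after $\Omega(L/(k\log L))^k$ rounds. The construction works for Dirac, uniform, exponential and Weibull alarms, both with the published precision constants and with exact arithmetic. Conversely, sufficiently precise policy iteration reduces its error by any fixed factor within $O(L/k)^k$ rounds if $L\ge k$, and by a factor $\varepsilon$ within $O(L)^k+\log(1/\varepsilon)$ rounds. These upper bounds do not depend on the number of actions. For timeouts they give a bound that is independent of all transition probabilities and costs.
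\end{abstract}

\section{Introduction}

A \emph{continuous-time Markov chain with alarms} (ACTMC) combines exponential transitions with generally distributed events, such as timeouts, of which at most one is active at a time. Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak~\cite{BDKKR} showed how to choose the parameters of these events so that the long-run average cost is $\varepsilon$-optimal. They pass to a semi-Markov decision process whose actions are finely discretized parameter values. There are far too many actions to list, so their \emph{symbolic policy iteration} finds a best action from the roots of a derivative. This makes a single round affordable. The number of rounds is bounded in~\cite{BDKKR} only through the finiteness of the discretization.

\smallskip\noindent\textbf{Motivating example.}
The disk drive controller of~\cite{BDKKR} has two timeouts, each with more than $10^{18}$ discretized values. The maintenance model of the same paper has three alarms. Both are solved within seconds. The usual theory of policy iteration says little about such models. Its combinatorial upper bounds grow with the number of actions, and its contraction bounds grow with the inverse of very small probabilities. Its exponential lower bounds need many decision states, whereas here there are two or three. We therefore ask:
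\begin{quote}
\emph{With $k$ alarms and a continuum of values for each, how many rounds can policy iteration take, even if every round is carried out perfectly?}
\end{quote}

\noindent\textbf{Contribution.}
We work in the setting of~\cite{BDKKR}, that is, with strongly connected models whose alarms are localized. The relevant quantity turns out to be the \emph{spread}. A model has spread at most $L$ if the parameters can change the long-run frequency with which an alarm is set by a factor of at most $2^L$. Let $T(k,L)$ be the worst-case number of rounds that exact policy iteration needs to reach error $1/3$, over all models with $k$ alarms, spread at most $L$ and mean-payoffs in $[0,1]$. For integers $k,L\ge2$ with $L\ge80k\log L$, we prove
\begin{equation}\label{eq:main}
\Big(\frac{L}{80\,k\log L}\Big)^{k}\ \le\ T(k,L)\ \le\ 17\,\Big(\frac{24\,L}{k}\Big)^{k}.
\end{equation}
So for fixed $k$ the exponent of $L$ is exactly $k$. A factor $O(\log L)$ remains between the two bases.

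The lower bound (Theorem~\ref{thm:lower}) turns $k$ alarms into a $k$-digit counter with an arbitrarily large base. It holds for each of the four distribution families treated in~\cite{BDKKR}, and for the symbolic algorithm with its published constants. Since it also holds for exact policy iteration, better root isolation or a finer discretization cannot remove it.

The upper bound (Theorem~\ref{thm:upper}) holds whenever the rounds are computed precisely enough. It also shows that, until the target error is reached, all but $(4L)^k$ rounds halve the error. For timeouts we bound the spread in terms of the number of states, the rate and the parameter intervals (Theorem~\ref{thm:dirac}). The number of rounds is then polynomial for each fixed $k$ when the product of the rate and the largest timeout is written in unary, and the degree must grow linearly with $k$.

\smallskip\noindent\textbf{Related work.}
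Timeout synthesis by discretization is due to~\cite{BKKNR}. Symbolic policy iteration was introduced for total costs in~\cite{KKR} and extended to mean-payoff and other distributions in~\cite{BDKKR}. The upper bounds for policy iteration in~\cite{MS,HGDJ,Ye,Scherrer} depend on the number of actions or on an effective horizon. In our terms, the classical contraction argument gives $O(2^L\log(1/\varepsilon))$ rounds.

Policy iteration is a form of Newton's method~\cite{PB}. With one alarm it is the Newton--Dinkelbach method, for which Radzik~\cite{Radzik} obtained logarithmic bounds by tracking a product of two quantities. Our upper bound takes that idea to $k$ dimensions, where we replace the potential by a packing argument.

Friedmann~\cite{Friedmann} and Fearnley~\cite{Fearnley} proved exponential lower bounds for greedy policy iteration with binary counters. Zhong and Ye~\cite{ZY} recently obtained exponential bounds for deterministic processes. These bounds grow with the number of decision states. Ashutosh et al.~\cite{Ashutosh} built a counter with a large base, using two states per digit and a specially designed switching rule in place of the greedy one. We borrow two ideas from this literature. Delaying a state by offering it switches of little value is the purpose of the deceleration lanes of~\cite{Friedmann,Fearnley}. Scaling the appeal of an action by a probabilistic loop appears in~\cite{FS}. We know of no earlier bound, upper or lower, of the form~\eqref{eq:main}.

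\section{Preliminaries}

We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm. The \emph{size} of an affine function is the sum of the absolute values of its coefficients, including the constant term.

\subsection{Parametric ACTMCs}

We recall the model of~\cite{BDKKR}. A parametric ACTMC $\calN$ has a finite state set $S$. \emph{Delay transitions} occur at a common rate $\lambda$ and follow a stochastic matrix $P$. There are $k$ alarms, and alarm $a$ is enabled in a set $S_a\subseteq S$. These sets are disjoint, and $S_{\mathrm{off}}$ denotes the remaining states.

When the process enters $S_a$ from outside or by an alarm transition, alarm $a$ is \emph{set}: a ringing time is drawn from a distribution $F_a[d]$, where $d\in[\ell_a,u_a]$ is the parameter of $a$. Leaving $S_a$ cancels the alarm. If it rings, an \emph{alarm transition} is taken according to a stochastic matrix $P_a$. The alarms are \emph{localized} if each $a$ can be set in only one state $s_a$. Non-negative costs are charged per time unit in states and per transition. A \emph{parameter function} $\dd$ picks $\dd(a)\in[\ell_a,u_a]$ for every $a$. Throughout, $\calN$ is strongly connected and its alarms are localized.

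A \emph{scale family} consists of the laws $F[d]$ of $d\cdot X$, where $X$ is a fixed positive random variable with finite mean. Dirac distributions (timeouts), uniform distributions on $[0,d]$, exponential distributions, and Weibull distributions of a fixed shape are scale families.

\subsection{The semi-Markov decision process and its spread}

Observe $\calN$ whenever an alarm is set or a state of $S_{\mathrm{off}}$ is entered. This gives a semi-Markov decision process on $M=\{s_1,\dots,s_k\}\cup S_{\mathrm{off}}$. Let $\Pi_s(d)$, $\Theta_s(d)$ and $C_s(d)$ be the distribution of the next observed state, and the expected time and cost until then. For $s\in S_{\mathrm{off}}$ they do not depend on $d$. A parameter function $\dd$ selects a stochastic matrix $\Pi^\dd$ and vectors $\Theta^\dd$, $C^\dd$.

We call $Z\ge2$ a \emph{bound for} $\calN$ if $|M|\le Z$, all times $\Theta_s(d)$ lie in $[1/Z,Z]$, all costs $C_s(d)$ are at most $Z$, and under every $\Pi^\dd$ each state is reached from each other state within $Z$ steps in expectation. We assume that a bound exists. For the four families above, with $0<\ell_a\le u_a<\infty$, this follows from~\cite[Appendix~B]{BDKKR}.

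Let $\mu^\dd$ be the stationary distribution of $\Pi^\dd$. The \emph{mean-payoff}, or \emph{gain}, and the \emph{frequency} of alarm $a$ are
\[
g^\dd=\frac{\mu^\dd\cdot C^\dd}{\mu^\dd\cdot\Theta^\dd},
\qquad
x^\dd(a)=\frac{\mu^\dd(s_a)}{\mu^\dd\cdot\Theta^\dd}.
\]
The \emph{error} of $\dd$ is $g^\dd-\inf_\ee g^\ee$, and $\dd$ is \emph{$\varepsilon$-optimal} if its error is at most $\varepsilon$. The \emph{spread} of $\calN$ is
\[
\max_a\ \sup_{\dd,\ee}\ \log\frac{x^\dd(a)}{x^\ee(a)}.
\]
It is at most $\log(2Z^3)$. Note also that $\sum_a x^\dd(a)\le Z$.

\subsection{Symbolic policy iteration}

Fix a reference state $s'\in M$. The \emph{bias} $h^\dd$ is the solution of
\begin{equation}\label{eq:eval}
h^\dd=C^\dd-g^\dd\,\Theta^\dd+\Pi^\dd h^\dd,\qquad h^\dd(s')=0 .
\end{equation}
A value $d$ for alarm $a$ has \emph{rank}
\[
\rk_a^\dd(d)=C_{s_a}(d)-g^\dd\,\Theta_{s_a}(d)+\Pi_{s_a}(d)\cdot h^\dd .
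\]
A round that leads from $\dd$ to $\ee$ is \emph{$\eta$-greedy} if $\rk^\dd_a(\ee(a))\le\inf_d\rk_a^\dd(d)+\eta$ for all $a$. A sequence $\dd_0,\dd_1,\dots$ is $\eta$-greedy if all its rounds are. \emph{Exact policy iteration} is the case $\eta=0$.

The \emph{symbolic algorithm}~\cite[Algorithm~1]{BDKKR} fixes a finite grid in each $[\ell_a,u_a]$ that contains both endpoints. It also fixes two approximations of $(\Pi,\Theta,C)$, one rational and one differentiable. In each round it solves~\eqref{eq:eval} with the rational data, and forms a ranking function from each approximation. From the roots of the derivative it computes a set of candidates, which contains a minimizer of the differentiable ranking function over the grid~\cite[Appendix~A]{BDKKR}. It then picks a candidate of least rational rank. It stops when a round changes nothing.

We say that the algorithm has \emph{precision} $\kappa$ if both approximations have entrywise error at most $\kappa$, and for every eligible value there is a grid point at which $\Pi$, $\Theta$ and $C$ differ from their values there by at most $\kappa$. The following lemma is proved in Appendix~\ref{app:greedy}.

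\begin{lemma}\label{lem:greedy}
If $Z$ is a bound for $\calN$ and $\kappa\le1/(6Z^4)$, then every round of the symbolic algorithm with precision $\kappa$ is $50\kappa Z^8$-greedy.
\end{lemma}

By the \emph{published constants} we mean those of~\cite[Appendix~B]{BDKKR}. By Lemma~2 there, for target error $\varepsilon$ they give a precision
\begin{equation}\label{eq:published}
\kappa\le\varepsilon\,(Q_{\min}/2)^{2|M|},
\end{equation}
where $Q_{\min}$ is a lower bound on the positive entries of all $\Pi_s(d)$.

\section{Counting the rounds of policy iteration}

\subsection{A counter with one alarm per digit}\label{sec:counter}

Fix integers $k,m\ge2$ and put
\[
H=8km^2,\qquad B=H^3,\qquad \tau=B^{-k},\qquad \alpha=\tau^{3m+2}.
\]
We first describe the counter in terms of real variables $y_1,\dots,y_k$, the \emph{digits}. Digit $1$ is the least significant. Each digit $i$ has a finite list of affine \emph{forms} $f(y)$ with positive \emph{weights}. A \emph{strategy} chooses one form $f_i$ for each digit and thereby imposes the equations $y_i=f_i(y)$. In a round, each digit moves to the form that maximizes its weight times its \emph{excess} $y_i-f(y)$. There are two kinds of forms.

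\paragraph{Rungs.}
For $i\ge2$ define the \emph{variants}
\[
V_{i,b}(y)=b^2-2b\,y_1\quad(b=0,\dots,m),\qquad
V_{i,*}(y)=4y_1+8\sum_{1<l<i}y_l-6 .
\]
Digit $1$ has the single variant $V_{1,*}=0$. For each $t\in\{0,\dots,m-1\}$ and each of its variants $b$, digit $i$ has the form
\[
R_{t,b}(y)=t+\tau\,V_{i,b}(y)\qquad\text{of weight }\tau^{2(m-1-t)} .
\]

\paragraph{Resets.}
For $i<j\le k$ and $t\in\{1,\dots,m-1\}$, digit $i$ has the form
\[
W_{j,t}(y)=-1+(m+1)(t-y_j).
\]
List these by increasing $j$ and, for equal $j$, by decreasing $t$. The form in position $p=0,1,\dots$ has weight $\tau^{2m}B^{-p}$.

\medskip
The weights make a digit descend one rung at a time. Moreover, a change of variant on the current rung is preferred to a descent. The best variant follows digit $1$, which changes in every round, so a higher digit spends its rounds changing variants. The variant $*$ interrupts this exactly when all lower digits are zero. The lowest nonzero digit $j$ then descends. In the same round, the digits below it move to a reset form, which promises the value $-1$. Because $y_j$ drops by one at that moment, they obtain the value $m$ instead. Figure~\ref{fig:run} shows a run.

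\begin{figure}[t]
\centering\small
\begin{tabular}{c|ccccccccccc}
round&0&1&2&3&4&5&6&7&8&9&10\\\hline
$y_1\approx$&2&1&0&3&2&1&0&3&2&1&0\\
form&$R_{2,*}$&$R_{1,*}$&$R_{0,*}$&$W_{2,2}$&$R_{2,*}$&$R_{1,*}$&$R_{0,*}$&$W_{2,1}$&$R_{2,*}$&$R_{1,*}$&$R_{0,*}$\\\hline
$y_2\approx$&2&2&2&1&1&1&1&0&0&0&0\\
form&$R_{2,3}$&$R_{2,2}$&$R_{2,*}$&$R_{1,*}$&$R_{1,3}$&$R_{1,2}$&$R_{1,*}$&$R_{0,*}$&$R_{0,3}$&$R_{0,2}$&$R_{0,*}$
\end{tabular}
\caption{The counter for $k=2$ and $m=3$.}\label{fig:run}
\end{figure}

\begin{theorem}[Lower bound]\label{thm:lower}
For every scale family and all $k,m\ge2$, there is a strongly connected parametric ACTMC with $k$ localized alarms from that family, rational probabilities and intervals, rate $1$, cost rates in $\{0,1\}$ and no transition costs, such that the following holds for the initial parameter function $\dd_0(a)=\ell_a$.
\begin{enumerate}
\item The spread is at most $40\,km\log(km)$.
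\item In every $1$-greedy sequence, each of $\dd_0,\dots,\dd_{m^k}$ has error greater than $1/3$.
\item For Dirac, uniform, exponential and Weibull alarms, the same holds for the symbolic algorithm with any target error $\varepsilon\le1/3$ and the published constants, or finer ones. In particular, it performs at least $m^k$ rounds.
\item For Dirac alarms, the encoding length of the model and all $u_a$ are at most $(km)^{O(1)}$, and all $\ell_a$ are at least $1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
After the digits are rescaled, every form is a small perturbation of one fixed probability distribution. It is therefore an action of a Markov decision process, although its coefficients have both signs. The weight becomes the probability of leaving a loop. While alarm $i$ is running, the ACTMC moves along a chain whose states are labeled by the actions of digit $i$, and the state in which the alarm rings determines the action. A value of nearly minimal rank then selects the best action with probability close to one. The full proof is in Appendix~\ref{app:lower}.
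\end{proof}

\subsection{An upper bound for arbitrary action sets}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\calN$ have $k$ alarms, a bound $Z$, and spread at most $L$, where $L$ is a positive integer. Let $\dd_0,\dd_1,\dots$ be $\eta$-greedy, where $\dd_0$ has error $\gamma_0>\varepsilon>0$ and $\eta\le2^{-L}\varepsilon/(64Z)$. Then there is an index $T$ such that $\dd_i$ is $\varepsilon$-optimal for all $i\ge T$, and
\begin{enumerate}
\item $T\le(4L)^k+\lceil\log(\gamma_0/\varepsilon)\rceil$; in fact, all but $(4L)^k$ of the first $T$ rounds at least halve the error;
\item $T\le16\,(24L/k)^k+\lceil2^{k+2}\ln(\gamma_0/\varepsilon)\rceil$ if $L\ge k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
Suppose that round $i$ removes a fraction $\rho_i$ of the error and produces the frequency vector $x_i$. Assign to it the point $\log(x_i/\sqrt{\rho_i})\in\mathbb{R}^k$. All these points lie in a cube of side $2L$. Greediness forces the points of slow rounds to be far apart, so there cannot be many of them. The full proof is in Appendix~\ref{app:upper}.
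\end{proof}

By Lemma~\ref{lem:greedy}, the theorem applies to the symbolic algorithm when its precision is at most $\min\{1/(6Z^4),\,2^{-L}\varepsilon/(3200Z^9)\}$. This may be finer than the published constants. The theorem tells us when the algorithm can safely be stopped; it does not bound the time until the algorithm's own stopping test succeeds.

\begin{corollary}
Inequality~\eqref{eq:main} holds for all integers $k,L\ge2$ with $L\ge80k\log L$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=\lfloor L/(40k\log L)\rfloor\ge2$. Then $km\le L$, so the spread is at most $L$. Also $m\ge L/(80k\log L)$. For the upper bound, apply part~2 of Theorem~\ref{thm:upper} with $\gamma_0\le1$ and use $\lceil2^{k+2}\ln3\rceil\le24^k$. \qed
\end{proof}

\section{Models with timeouts}

For timeouts, the spread can be bounded without looking at the transition probabilities. Put
\[
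\Lambda=1+\lambda\max_a u_a+|S|\max_a\log(u_a/\ell_a).
\]

\begin{theorem}\label{thm:dirac}
If all $k$ alarms of $\calN$ are Dirac, then its spread is at most $3k\Lambda$. Hence, under the hypotheses of Theorem~\ref{thm:upper} with $L=k\lceil3\Lambda\rceil$, an $\varepsilon$-optimal parameter function is reached within
$16\,(96\Lambda)^k+\lceil2^{k+2}\ln(\gamma_0/\varepsilon)\rceil$ rounds.
\end{theorem}

The proof is in Appendix~\ref{app:dirac}. The Dirac models of Theorem~\ref{thm:lower} have $\Lambda\le(km)^{O(1)}$. For $m\ge k$ they need $\Lambda^{\Omega(k)}$ rounds, so the exponent in Theorem~\ref{thm:dirac} is optimal up to a constant factor.

The same models show that the running time of the symbolic algorithm has no bound of the form $f(k)\cdot(\text{input length}+\lambda\max_a u_a)^c$ with a constant $c$, even for $\varepsilon=1/3$. To see this, fix a sufficiently large $k$ and let $m$ grow. This is a limitation of greedy policy iteration, and it does not imply that the synthesis problem itself is hard.

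\appendix

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

Let $\dd$ be the current parameter function; we omit it from the notation. We have $0\le g\le Z^2$ and $\|C-g\Theta\|\le Z^3$. Unrolling~\eqref{eq:eval} until $s'$ is reached gives $\|h\|\le Z^4$.

Let $g',h'$ be the computed gain and bias, and put $E=\kappa(1+|g'|+Z\|h'\|)$. Then $h'=C-g'\Theta+\Pi h'+e$ for a vector $e$ with $\|e\|\le E$. Multiplying by $\mu$ gives $|g'-g|\le EZ$. The difference $h'-h$ vanishes at $s'$ and satisfies
\[
h'-h=e-(g'-g)\Theta+\Pi(h'-h).
\]
Hence $\|h'-h\|\le Z(E+EZ^2)\le2EZ^3$. Substituting these estimates into the definition of $E$ gives $E\le\kappa(2Z^5+3EZ^4)$. Since $\kappa\le1/(6Z^4)$, we obtain $E\le4\kappa Z^5$.

On the grid, each of the two computed ranking functions therefore differs from $\rk_a$ by at most $E+EZ^2+2EZ^3\le12\kappa Z^8$. Let $d_1$ be the chosen value, and let $d_2$ be a candidate that minimizes the differentiable ranking function over the grid. For every grid point $d_3$,
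\[
\rk_a(d_1)\le\rk_a(d_2)+24\kappa Z^8\le\rk_a(d_3)+48\kappa Z^8 .
\]
Finally, the minimum of $\rk_a$ over the grid exceeds its infimum over $[\ell_a,u_a]$ by at most $\kappa(1+Z^2+Z^5)\le2\kappa Z^8$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the constants and forms of Section~\ref{sec:counter}. Note that $H\ge32k\ge64$ and $\tau\le H^{-6}$. Every $V_{i,b}$ and every $W_{j,t}$ has size at most $H$. A digit has at most $k(m-1)$ resets, so every form has weight at least $\tau^{3m-1}$.

\subsection{From forms to actions}

We define a Markov decision process with decision states $1,\dots,k$ and terminal states $\good$ and $\bad$. We identify a distribution $p$ on these $k+2$ states with the affine function $v\mapsto p(\bad)+\sum_jp(j)v_j$ on $\mathbb{R}^k$. Put
\[
\psi(v)=\frac14+\frac1{2k}\sum_{j=1}^kv_j,\qquad
\omega_i=B^{\,i-k-1},\qquad
y_i(v)=\frac{v_i-\psi(v)}{\omega_i}.
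\]
A form $f$ of digit $i$ with weight $w$ gives the following action of state $i$:
\[
Q(v)=(1-w)\,v_i+w\,\varphi(v),\qquad\text{where}\quad\varphi(v)=\psi(v)+\omega_if(y(v)).
\]
State $k$ has one more action, the \emph{exit}, with $w=\alpha$ and $\varphi=\psi/8$. Each state has at most $H$ actions. For the action of a form $f$ we have
\begin{equation}\label{eq:adv}
v_i-Q(v)=\omega_i\,w\,\big(y_i(v)-f(y(v))\big).
\end{equation}

\begin{lemma}\label{lem:dist}
Every $\varphi$ is a distribution. It gives probability at least $1/(16k)$ to each of the $k+2$ states, and at least $1/8$ to $\good$.
\end{lemma}

\begin{proof}
This is clear for the exit. Otherwise, regard $\omega_if$ as an affine function of the quantities $\omega_jy_j=v_j-\psi(v)$. We have $\omega_i\le1/B$. A reset involves only an index $j>i$, for which $\omega_i/\omega_j\le1/B$. A rung involves only indices $l<i$, with the factor $\tau\omega_i/\omega_l\le1/B$. So this affine function has size at most $2H/B$. Each $v_j-\psi(v)$ has size at most $2$ as a function of $v$. Hence $\varphi-\psi$ has size at most $4H^{-2}\le1/(512k)$. The claim follows, since $\psi$ gives probability $1/(2k)$ to each decision state and $1/4$ to each terminal state. \qed
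\end{proof}

Thus every action moves to $\good$ with probability at least $\alpha/8$. For a strategy $\sigma$, let $v^\sigma\in[0,1]^k$ be the vector of probabilities of ending in $\bad$. It is the unique solution of $v_i=\sigma(i)(v)$ for $i=1,\dots,k$. If $\sigma$ avoids the exit, the size bound on $\varphi-\psi$ gives $\min_iv^\sigma_i\ge\frac14+\frac12\min_iv_i^\sigma-\frac1{512k}$. If it uses the exit, then $v_k^\sigma=\psi(v^\sigma)/8$. Therefore
\begin{equation}\label{eq:values}
v_k^\sigma\ge0.49\ \text{ without the exit},\qquad v_k^\sigma\le3/32\ \text{ with the exit}.
\end{equation}

\subsection{The run of the counter}

Define $Y^0,Y^1,\ldots\in\{0,\dots,m\}^k$ by $Y^0=(m-1,\dots,m-1)$ and the following rules for the successor of a vector $Y\ne0$.
\begin{itemize}
\item[(a)] If $Y_1=m$, replace every entry $m$ by $m-1$.
\item[(b)] If $0<Y_1<m$, decrease $Y_1$ by one.
\item[(c)] If $Y_1=0$, let $j$ be least with $Y_j>0$. Decrease $Y_j$ by one and set $Y_1,\dots,Y_{j-1}$ to $m$.
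\end{itemize}
Entries equal to $m$ occur only directly after rule (c). The sequence counts down through all of $\{0,\dots,m-1\}^k$, with one extra step for each use of (c). It ends in $Y^N=0$ for some $N\ge m^k$. We also put $Y^{-1}=(m,m-1,\dots,m-1)$.

Let $b_1(Y)=*$, and for $i\ge2$ let
\[
b_i(Y)=\begin{cases}*&\text{if }Y_1\le1\text{ and }Y_l=0\text{ for all }1<l<i,\\ Y_1&\text{otherwise.}\end{cases}
\]
This is the unique minimizer of the integer $V_{i,b}(Y)$ over $b$. Indeed, among the numerical variants, $V_{i,b}(Y)=(b-Y_1)^2-Y_1^2$ is least at $b=Y_1$. In the first case $V_{i,*}(Y)\le-2<-Y_1^2$, and in the second case $V_{i,*}(Y)\ge2$.

Call digit $i$ \emph{released} in $Y$ if $Y_l=0$ for all $l<i$. For $0\le n\le N$,
\begin{equation}\label{eq:release}
b_i(Y^n)=b_i(Y^{n-1})\quad\Longleftrightarrow\quad i\text{ is released in }Y^n .
\end{equation}
Both sides hold for $i=1$. Let $i\ge2$. The first entry changes in every step, so equality holds exactly when both variants are $*$. As $m\ge2$, this happens exactly when the step lowers $Y_1$ from $1$ to $0$ while the entries strictly between $1$ and $i$ are zero. Every vector with $Y_1=0$ is reached by a step from $Y_1=1$, which proves~\eqref{eq:release}.

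For $0\le n\le N$, define a strategy $\sigma^n$ as follows.
\begin{itemize}
\item If $Y^n_i<m$, digit $i$ uses $R_{t,b}$ with $t=Y_i^n$ and $b=b_i(Y^{n-1})$.
\item If $Y^n_i=m$, it uses $W_{j,t}$, where $j$ is least with $Y_j^n<m$, and $t=Y_j^n+1$.
\end{itemize}

\begin{lemma}\label{lem:run}
Let $0\le n<N$ and $v=v^{\sigma^n}$. For every state $i$, the action $Q^*=\sigma^{n+1}(i)$ satisfies $Q^*(v)\le Q(v)-\alpha$ for all other actions $Q$ of $i$.
\end{lemma}

\begin{proof}
Write $Y=Y^n$, $y=y(v)$ and $e=\|y-Y\|$.

\emph{The digits are close to $Y$.}
By~\eqref{eq:adv}, the forms of $\sigma^n$ have excess zero at $y$. A digit on a rung thus satisfies $|y_i-Y_i|\le\tau H(m+e)$. If digit $i$ uses $W_{j,t}$, then $W_{j,t}(Y)=m=Y_i$ and $|y_i-Y_i|=(m+1)|y_j-Y_j|$, where digit $j$ is on a rung. Hence $e\le\tau H^2(m+e)$, which gives $e\le H^{-3}$. This has three consequences for digit $i$.
\begin{itemize}
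\item The excess of $R_{t,b}$ is within $1/4$ of $Y_i-t$, and that of $W_{j,t}$ is within $1/4$ of $Y_i+1+(m+1)(Y_j-t)$.
\item Every excess is at most $H$.
\item On each rung, the excess of variant $b_i(Y)$ is at least $\tau/2$ larger than that of every other variant.
\end{itemize}

\emph{The heaviest forms with positive excess.}
Group the forms of digit $i$ by weight, so that a group is a rung with all its variants, or a single reset. We find the heaviest group that contains a form with positive excess, and the form $f^*$ of largest excess in it.
\begin{enumerate}
\item Let $Y_i=m$. The heaviest rung has positive excess, so $f^*=R_{m-1,b_i(Y)}$.
\item Let $Y_i<m$, with $i$ not released. Rungs above $Y_i$ have negative excess. On rung $Y_i$ the current variant has excess zero, and by~\eqref{eq:release} it differs from $b_i(Y)$. So $f^*=R_{Y_i,b_i(Y)}$, with excess at least $\tau/2$.
\item Let $0<Y_i<m$, with $i$ released. By~\eqref{eq:release} the current variant is the best one, so no form on a rung $t\ge Y_i$ has positive excess. Thus $f^*=R_{Y_i-1,b_i(Y)}$.
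\item Let $Y_i=0$, with $i$ released. For the same reason no rung has positive excess. The reset $W_{j,t}$ has positive excess if and only if $t\le Y_j$. Since $Y\ne0$ and no entry equals $m$, we get $f^*=W_{j,Y_j}$, where $j>i$ is least with $Y_j>0$.
\end{enumerate}
In each case $f^*$ is the form of digit $i$ in $\sigma^{n+1}$. Case~1 is the change made by rule (a). Case~3 is the decrement in rule (b) or (c). Case~4 is the reset in rule (c). Case~2 covers the entries that stay unchanged.

\emph{The margin.}
Call $(v_i-Q(v))/\omega_i$ the \emph{score} of an action $Q$. For a form, this is its weight times its excess. Let $w$ be the weight of $f^*$. Put $\beta=\tau/2$ if $f^*$ is on a rung, and $\beta=1/2$ otherwise. The score of $f^*$ is at least $w\beta$, and it is at least $w\beta$ larger than any other score in its group. Heavier forms have score at most $0$. Lighter forms have score at most $w\tau^2H$ if $f^*$ is on a rung, and at most $wH/B$ otherwise. In both cases this is at most $w\beta/2$. The exit has score at most $\alpha B\le\tau^{3m+1}\le w\beta/2$. So $f^*$ leads every other action by at least $w\beta/2\ge\tau^{3m+1}$. Multiplying by $\omega_i\ge\tau$ gives the lemma. \qed
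\end{proof}

\subsection{Selecting an action with an alarm}

A \emph{$(q,\theta)$-selector} for a scale family consists of a finite continuous-time Markov chain of rate $1$, a start state from which all states are reachable, a labeling of the states by $1,\dots,q$, and positive rationals $d_1<\dots<d_q$. We require for each label $c$ that, at an independent time with law $F[d_c]$, the chain is in a state labeled $c$ with probability at least $1-\theta$.

\begin{lemma}\label{lem:selector}
For all $q\ge2$ and $0<\theta<1$, every scale family has a $(q,\theta)$-selector with rational probabilities. The Dirac family has one in which $d_1\ge1$, and both $d_q$ and the number of states are $O(q^2\log(2/\theta))$.
\end{lemma}

\begin{proof}
For the Dirac family, let $D=\lceil12q\ln(2/\theta)\rceil$. Take the path $0\to1\to\dots\to qD-1$ with a loop at its end. Label the states in $[(c-1)D,cD)$ by $c$, and put $d_c=(c-\frac12)D$. The number of transitions up to time $d_c$ is Poisson distributed with mean $d_c$. By the Chernoff bound, it deviates from $d_c$ by $D/2$ or more with probability at most
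$2\exp(-(D/2)^2/(3d_c))\le2\exp(-D/(12q))\le\theta$.

For the family of laws of $d\cdot X$, choose an integer $J$ with $\Pr(1/J\le X\le J)\ge1-\theta/2$, and an integer $D\ge6J/\theta$. Take the states $1,\dots,q$, each labeled by itself, and start in $1$. State $c<q$ moves to $c+1$ with probability $D^{-2c}$ and loops otherwise. State $q$ loops. Put $d_c=D^{2c-1}$.

The mean time to reach $c$ is at most $2D^{2c-2}$. By Markov's inequality, this time exceeds $d_c/J$ with probability at most $2J/D$. The stay in $c$ lasts at most $Jd_c$ with probability at most $J/D$. So the selector fails with probability at most $\theta/2+3J/D\le\theta$. \qed
\end{proof}

\subsection{The ACTMC}

Put $\theta=\alpha^3/512$. For each decision state $i$, take a selector with error $\theta$ whose labels are the actions of $i$, with $\sigma^0(i)$ as the first label. Its states form $S_i$, its start state is $s_i$, and $[\ell_i,u_i]$ is its interval $[d_1,d_q]$. When alarm $i$ rings in a state labeled $Q$, the next state is drawn from the distribution $Q$, where decision state $j$ is read as $s_j$.

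Let $U$ be the least positive integer such that all mean ringing times lie in $[1/U,U]$, and put $\zeta=\theta^2/U$. The states $\good$ and $\bad$ form $S_{\mathrm{off}}$. From each of them, a delay transition leads to $s_k$ with probability $\zeta$ and loops otherwise. The cost rate is $1$ in $\bad$ and $0$ elsewhere.

The alarms are localized, and the model is strongly connected by Lemma~\ref{lem:dist}. We have $M=\{s_1,\dots,s_k,\good,\bad\}$. Part~4 of the theorem follows from Lemma~\ref{lem:selector}, because $q\le H$ and the numbers $\theta$, $w$ and the coefficients of $\varphi$ have $O(km\log(km))$ bits.

Let $\pi_i(d)$ be the distribution of the label at which alarm $i$ rings when its parameter is $d$. Say that $\dd$ \emph{mimics} a strategy $\sigma$ if, for every $i$, the distribution $\pi_i(\dd(i))$ gives $\sigma(i)$ probability at least $1-\alpha^2/64$. Every strategy is mimicked by some parameter function, and $\dd_0$ mimics $\sigma^0$.

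\begin{lemma}\label{lem:mimic}
If $\dd$ mimics $\sigma$, then $|g^\dd-v_k^\sigma|\le\alpha/4$. If $\dd$ mimics $\sigma^n$ with $n<N$, then every $(1/\theta)$-greedy round from $\dd$ leads to a parameter function that mimics $\sigma^{n+1}$.
\end{lemma}

\begin{proof}
Write $g=g^\dd\in[0,1]$ and $h=h^\dd$. Equation~\eqref{eq:eval} at $\good$ and $\bad$ gives
\[
h(\good)=h(s_k)-g/\zeta,\qquad h(\bad)=h(s_k)+(1-g)/\zeta .
\]
Put $v_i=\zeta\,(h(s_i)-h(\good))$. Then $v_k=g$, and for every eligible $d$,
\begin{equation}\label{eq:rank}
\zeta\,\big(\rk_i^\dd(d)-h(\good)\big)=\sum_Q\pi_i(d)(Q)\,Q(v)-\zeta g\,\Theta_{s_i}(d).
\end{equation}
The subtracted term lies in $[0,\theta]$. For $d=\dd(i)$, the left-hand side equals $v_i$.

Let $G$ be the affine map with components $G_i=\sum_Q\pi_i(\dd(i))(Q)\,Q$. It is a contraction with factor at most $1-\alpha/8$. We have $\|v-G(v)\|\le\theta$ by~\eqref{eq:rank}. We also have $\|v^\sigma-G(v^\sigma)\|\le\alpha^2/64$, since all $Q(v^\sigma)$ lie in $[0,1]$. Hence
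\[
\|v-v^\sigma\|\le\frac8\alpha\Big(\theta+\frac{\alpha^2}{64}\Big)\le\frac\alpha4 ,
\]
which proves the first claim.

Now let $\sigma=\sigma^n$ and $Q^*=\sigma^{n+1}(i)$. By Lemma~\ref{lem:run}, every other action $Q$ of $i$ satisfies $\alpha/2\le Q(v)-Q^*(v)\le2$. At the value that the selector assigns to $Q^*$, expression~\eqref{eq:rank} is at most $Q^*(v)+2\theta$. At a value $d$ with $\pi_i(d)(Q^*)=1-p$, it is at least $Q^*(v)+p\alpha/2-\theta$. If a $(1/\theta)$-greedy round chooses $d$, then $p\alpha/2\le3\theta+\zeta/\theta\le4\theta$. So $p\le8\theta/\alpha=\alpha^2/64$. \qed
\end{proof}

\paragraph{Part 2.}
Consider a $(1/\theta)$-greedy sequence from $\dd_0$; this includes all $1$-greedy ones. By induction, $\dd_n$ mimics $\sigma^n$ for all $n\le N$. By~\eqref{eq:values} and Lemma~\ref{lem:mimic}, $g^{\dd_n}>0.48$. A parameter function that mimics a strategy with the exit has gain below $0.1$. So $\dd_0,\dots,\dd_N$ have error greater than $1/3$, and $N\ge m^k$.

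\paragraph{Part 1.}
Fix any $\dd$. Call a step from a state $s_i$ \emph{proper} if the selected action takes its branch $\varphi$. Each step from $s_i$ is proper with probability at least $\alpha$, and Lemma~\ref{lem:dist} applies to the target of a proper step.

Cut a run into cycles at the moves from $S_{\mathrm{off}}$ to $s_k$. In expectation, a cycle has at most $8$ proper steps, and hence at most $8/\alpha$ settings of alarms. It sets each given alarm with probability at least $1/(16k)$. Its expected duration lies between $1/\zeta$ and $1/\zeta+8U/\alpha\le2/\zeta$. By the renewal reward theorem,
\[
\frac{\zeta}{32k}\le x^\dd(a)\le\frac{8\zeta}{\alpha}.
\]
Since $H\le(km)^3$ and $3m+2\le4m$, the spread is at most
\[
\log(256k/\alpha)\le8+\log k+36\,km\log(km)\le40\,km\log(km).
\]

\paragraph{Part 3.}
From any state of $M$, the next proper step is completed within $1/\zeta+1/\alpha\le2/\zeta$ steps in expectation. It enters any given state with probability at least $1/(16k)$. So $Z=32k/\zeta$ is a bound for the model.

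As $Q_{\min}\le\zeta$ and $|M|\ge4$, inequality~\eqref{eq:published} gives $\kappa\le\zeta^8$. Thus $\kappa\le1/(6Z^4)$ and
\[
50\kappa Z^8\le50\,(32k)^8\le H^9\le1/\theta .
\]
By Lemma~\ref{lem:greedy}, every round of the symbolic algorithm is $(1/\theta)$-greedy, and the proof of part~2 applies. The algorithm does not stop during the first $N$ rounds, because $\sigma^n\ne\sigma^{n+1}$ and no parameter function mimics two strategies. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the standard formula for the difference of two gains:
\begin{equation}\label{eq:diff}
g^\dd-g^\ee=\sum_ax^\ee(a)\,\big(h^\dd(s_a)-\rk_a^\dd(\ee(a))\big).
\end{equation}
To verify it, multiply the vector $h^\dd-(C^\ee-g^\dd\Theta^\ee+\Pi^\ee h^\dd)$ by $\mu^\ee$. The result is $(g^\dd-g^\ee)\,\mu^\ee\cdot\Theta^\ee$, and by~\eqref{eq:eval} the vector vanishes on $S_{\mathrm{off}}$.

Round $i$ leads from $\dd_{i-1}$ to $\dd_i$. Let $\gamma_i$ be the error of $\dd_i$, let $x_i=x^{\dd_i}$, and put
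\[
r_i(a)=h^{\dd_{i-1}}(s_a)-\inf_d\rk_a^{\dd_{i-1}}(d)\ \ge0 .
\]
Formula~\eqref{eq:diff} and greediness give
\begin{align}
g^{\dd_{i-1}}-g^\ee&\le x^\ee\cdot r_i\quad\text{for every }\ee,\label{eq:any}\\
\gamma_{i-1}-\gamma_i&\ge x_i\cdot r_i-\eta Z.\label{eq:step}
\end{align}
Since $x^\ee\le2^Lx_i$ for all $\ee$, inequality~\eqref{eq:any} implies $\gamma_{i-1}\le2^L\,x_i\cdot r_i$. If $\gamma_{i-1}\ge\varepsilon/2$, then $\eta Z\le x_i\cdot r_i/32$, and so
\begin{equation}\label{eq:progress}
\gamma_{i-1}-\gamma_i\ \ge\ \tfrac{31}{32}\,x_i\cdot r_i\ \ge\ 2^{-L-1}\gamma_{i-1}.
\end{equation}
If $\gamma_{i-1}<\varepsilon/2$, then $\gamma_i\le\gamma_{i-1}+\eta Z\le\varepsilon$ by~\eqref{eq:step}. Hence there is a first index $T$ with $\gamma_T\le\varepsilon$, and all later errors are at most $\varepsilon$ as well.

\paragraph{Separation.}
For $1\le i\le T$, put
\[
\rho_i=1-\gamma_i/\gamma_{i-1}\in[2^{-L-1},1],\qquad z_i=x_i/\sqrt{\rho_i}.
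\]
Let $i<j\le T$. Apply~\eqref{eq:any} with $\ee=\dd_j$, and then~\eqref{eq:progress}:
\[
\gamma_{i-1}-\gamma_j\ \le\ x_j\cdot r_i\ \le\ \max_a\frac{x_j(a)}{x_i(a)}\cdot\frac{32}{31}\,\rho_i\gamma_{i-1}.
\]
After division by $\gamma_{i-1}$, this reads
\begin{equation}\label{eq:key}
1-\prod_{l=i}^j(1-\rho_l)\ \le\ \frac{32}{31}\,\sqrt{\rho_i\rho_j}\ \max_a\frac{z_j(a)}{z_i(a)} .
\end{equation}
The points $(\log z_i(a))_a$ lie in a cube in $\mathbb{R}^k$ of side $L+(L+1)/2\le2L$.

\paragraph{Part 1.}
Divide the cube into $(4L)^k$ cells of side $1/2$. Suppose that the points of two rounds $i<j$ with $\rho_i,\rho_j\le1/2$ lie in the same cell. Put $\rho=\sqrt{\rho_i\rho_j}\le1/2$. The left-hand side of~\eqref{eq:key} is at least
\[
\rho_i+\rho_j-\rho_i\rho_j\ \ge\ 2\rho-\rho^2\ \ge\ \tfrac32\rho .
\]
The right-hand side is at most $\frac{32}{31}\sqrt2\,\rho<\frac32\rho$, a contradiction. So at most $(4L)^k$ of the first $T$ rounds have $\rho_i\le1/2$. Each of the others starts with an error above $\varepsilon$ and at least halves it. There are at most $\lceil\log(\gamma_0/\varepsilon)\rceil$ of them.

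\paragraph{Part 2.}
Cover the cube by $\lceil2L/k\rceil^k\le(3L/k)^k$ cells of side $k$, and put $K=2^{k+1}$. For two rounds $i<j$ in one cell, the right-hand side of~\eqref{eq:key} is at most $K\sqrt{\rho_i\rho_j}$. The left-hand side is at least $\max\{\rho_i,\rho_j\}$. Thus $\rho_i$ and $\rho_j$ differ by a factor of at most $K^2$.

Call round $i$ \emph{slow} if $\rho_i\le1/(2K)$. Suppose that a cell contains $n\ge2$ slow rounds. Let $i$ and $j$ be the first and the last of them, and put $\rho=\sqrt{\rho_i\rho_j}$. Each of these $n$ rounds $l$ has $\rho_l\ge\rho/K^2$, so~\eqref{eq:key} gives
\[
1-\exp(-n\rho/K^2)\ \le\ K\rho\ \le\ \tfrac12 .
\]
Hence $n\rho/K^2\le-\ln(1-K\rho)\le2K\rho$, that is, $n\le2K^3=16\cdot8^k$. In total there are at most $16\,(24L/k)^k$ slow rounds. Every other round multiplies the error by at most $\exp(-2^{-k-2})$. There are at most $\lceil2^{k+2}\ln(\gamma_0/\varepsilon)\rceil$ such rounds among the first $T$. \qed

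\section{Proof of Theorem~\ref{thm:dirac}}\label{app:dirac}

Fix an alarm $a$. Let $\bar P$ be $P$ with all states outside $S_a$ made absorbing, and let $P_a$ act as the identity on those states. Then $\Pi_{s_a}(d)$ is row $s_a$ of $e^{\lambda d(\bar P-I)}P_a$. Put
\[
E(d)=\sum_{j<|S|}\frac{(\lambda d)^j}{j!}\,\bar P^j .
\]
We claim that, entrywise,
\begin{equation}\label{eq:sandwich}
e^{-\lambda d}E(d)\ \le\ e^{\lambda d(\bar P-I)}\ \le\ E(d).
\end{equation}
The first inequality drops non-negative terms from the exponential series. For the second, observe that every walk of length $i$ consists of a simple path of some length $j<|S|$ with a closed walk, possibly empty, inserted at each of its $j+1$ vertices. The lengths of the closed walks can be chosen in $\binom ij$ ways. The closed walks of a given length at a given vertex have total probability at most one. Therefore $\bar P^i\le\sum_{j<|S|}\binom ij\bar P^j$. Now multiply by $e^{-\lambda d}(\lambda d)^i/i!$, sum over $i$, and use
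\[
\sum_i e^{-\lambda d}\frac{(\lambda d)^i}{i!}\binom ij=\frac{(\lambda d)^j}{j!}.
\]

Put $\Gamma=\exp(\lambda\max_au_a)\cdot\max_a(u_a/\ell_a)^{|S|}$. By~\eqref{eq:sandwich}, $\Pi_{s_a}(d)\le\Gamma\,\Pi_{s_a}(d')$ for all eligible $d,d'$. The time $\Theta_{s_a}(d)$ is the expected minimum of $d$ and the time at which delay transitions would leave $S_a$. So it varies by a factor of at most $u_a/\ell_a\le\Gamma$.

We finish with an entrywise perturbation argument in the style of~\cite{OC}. The Markov chain tree theorem~\cite{AT} states that $\mu^\dd(s)$ is proportional to $t^\dd(s)$, the sum, over all spanning trees of $M$ directed towards $s$, of the product of the transition probabilities of their edges. Thus
\[
x^\dd(a)=\frac{t^\dd(s_a)}{\sum_{s\in M}t^\dd(s)\,\Theta^\dd(s)} .
\]
Every monomial in the numerator or the denominator has at most one factor for each state of $M$. At most $k$ of these factors depend on $\dd$. So the numerator and the denominator each vary by a factor of at most $\Gamma^k$, and the spread is at most $2k\log\Gamma\le3k\Lambda$. The bound on the number of rounds is part~2 of Theorem~\ref{thm:upper}, since $k\le k\lceil3\Lambda\rceil\le4k\Lambda$. \qed

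\end{document}
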